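# ON THE COST OF TREATING THE DENOMINATOR AS KNOWN IN DENSITY AND HAZARD RATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

Densities and hazard rates are estimated from right-censored samples by weighting the observed failures with an estimated denominator. We ask how many subjects at risk must be given up to turn a sample of size $n$ into a Poisson process whose denominator is known. We work on a fixed interval where the probability of remaining at risk is bounded below, and assume no smoothness. Let the target be $f^0/(1-F^0)^\beta$, and require the conversion to be exact apart from a declared breakdown of probability at most $\delta\in[e^{-n},1/n]$. The smallest loss then has order $n\{\log(1/\delta)/n\}^\alpha$, where $\alpha=1/2$ for the density ($\beta=0$), $\alpha=2/5$ for $0<\beta<1$, $\alpha=1/3$ for the hazard rate ($\beta=1$) and $\alpha=0$ for $\beta>1$. If only a small total variation error $\delta$ is required, the loss for the hazard rate is $\min\{n^{2/3},(n/\delta)^{1/2}\}$ up to a logarithmic factor.

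*Key words and phrases.* Hazard rate estimation, censored data, comparison of experiments, Poissonization, cross-validation.

**1. Introduction.** The theory of smoothing has been carried from complete to censored samples one theorem at a time. Marron and Padgett (1987) proved the optimality of cross-validation for censored densities, and Sarda and Vieu (1991) treated hazard rates. Patil (1993) extended the second-order theory of Hall and Marron (1987), and Gámiz, Mammen, Martínez-Miranda and Nielsen (2016) developed such a theory for local linear hazard estimators. The usual tools are martingales [Aalen (1978)] and strong representations [Lo, Mack and Wang (1989)]. They have to be applied afresh to each statistic.

Patil (1993) put densities and hazard rates, with and without censoring, into one framework. The target is a ratio with denominator $Q$, and the analysis replaces an estimator of $Q$ by $Q$ itself. This suggests a question that does not refer to any particular statistic. Can the data be edited so that the estimated denominator is the true denominator for the edited data? If so, every result about a Poisson process with known exposure applies to censored samples, and what matters is how much exposure the editing destroys.

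We determine the order of this loss for independent continuous censoring, on an interval where the probability of remaining at risk is bounded below. The answer separates the cases that Patil's framework unites. Apart from logarithms, an exact conversion costs $n^{1/2}$ subjects for the density and $n^{2/3}$ for the hazard rate. Along the family $f^0/(1-F^0)^\beta$ it costs $n^{3/5}$ between these two, and a fixed fraction of the sample beyond the hazard rate. The hazard rate is thus the last member of the family for which a negligible fraction suffices. For the hazard rate we also find, up to a logarithmic factor, how the loss decreases when an error in total variation is allowed. Finally, for smooth hazards and bandwidths of order $n^{-1/5}$, we show that the conversion moves the cross-validation bandwidth by much less than its relative noise level $n^{-1/10}$.

The closest earlier work concerns Poissonization of complete samples: Brown, Carter, Low and Zhang (2004), Low and Zhou (2007) and Ray and Schmidt-Hieber (2018). The sample amplification problem of Axelrod, Garg, Han, Sharan and Valiant (2022) is also related. In those papers the size of the target experiment is fixed in advance. Here it depends on the unknown distribution, must be learned from the data, and must yet be unrelated to the noise in the points retained. This is the source of the exponents $3/5$ and $2/3$, which to our knowledge are new.

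We borrow three devices: Poisson embedding [Lewis and Shedler (1979), Brémaud and Massoulié (1996)], binomial splitting of a Poisson count [see Neufeld, Dharamshi, Gao and Witten (2024)], and the Charlier–Parseval identity [Zacharovas and Hwang (2010)].

Section 2 gives the definitions. Section 3 states and proves the theorems, using lemmas that are proved in Section 4.

**2. Notation and reductions.** Let the lifetimes $X_i^0\ge0$ be i.i.d. with distribution $F^0$, density $f^0$, hazard rate $\lambda$ and cumulative hazard $\Lambda$. Let the censoring times $U_i\geq0$ be i.i.d. and independent of the lifetimes, with continuous distribution $H$. Mass at infinity is allowed, so $H\equiv0$ gives a complete sample. We observe
$$X_i=\min(X_i^0,U_i),\qquad \Delta_i=I_{[X_i^0\le U_i]},\qquad i=1,\dots,n.$$
Put $1-F=(1-F^0)(1-H)$ and $\Lambda_H=-\log(1-H)$.

Fix $T>0$ and $0<\varepsilon<1$, and put $\tau=\log(1/\varepsilon)$. The model $\mathcal M$ consists of all pairs $(F^0,H)$ with $1-F(T)\ge\varepsilon$. Write $Y(t)=\#\{i:X_i\ge t\}$, and let $N$ be the point process of observed failures in $[0,T]$. The number of points of a process $\Pi$ is $|\Pi|$. Integrals in time extend over $[0,T]$ unless limits are shown.

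For $\beta\ge0$ and $\kappa=1-\beta$, define
$$Q=(1-H)(1-F^0)^\beta,\qquad \eta=\frac{(1-H)f^0}{Q}=\lambda e^{-\kappa\Lambda}.\tag{2.1}$$
Then $N$ has mean density $nQ\eta$. The target $\eta$ is the density for $\beta=0$, the hazard rate for $\beta=1$, and the derivative of the odds of failure for $\beta=2$.

An *exposure* is a nonincreasing function $c:[0,T]\to[0,n]$. Exposures that agree almost everywhere are identified. For a probability law $\nu$ on exposures, let $\mathcal I(\nu,\eta)$ be the law of $(c,\Pi)$ when $c\sim\nu$ and, given $c$, $\Pi$ is a Poisson process on $[0,T]$ with intensity $c\eta$. Under this law the observed function $c/n$ is exactly the denominator for $\Pi$.

A *reduction* is a randomized map from the sample either to a pair $(c,\Pi)$ or to a breakdown symbol $\dagger$. It may depend on $n,T,\varepsilon,\beta,\delta$, but not on $(F^0,H)$. Let $R$ be the law of its output, and write $\|P-P'\|=\sup_A|P(A)-P'(A)|$.

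DEFINITION 2.1. A reduction is an *$(\ell,\delta)$-reduction* if, for every $(F^0,H)\in\mathcal M$, there is a law $\nu$ with
$$\|R-\mathcal I(\nu,\eta)\|\le\delta,\qquad \nu\{c\ge nQ-\ell\text{ on }[0,T]\}\ge1-\delta.\tag{2.2}$$
It is *certified* if, for the same $\nu$,
$$R(A)\le\mathcal I(\nu,\eta)(A)\quad\text{for every measurable set }A\text{ of pairs}.\tag{2.3}$$
Let $\ell_n(\delta)$ be the infimum of the $\ell\geq0$ for which an $(\ell,\delta)$-reduction exists. Let $\ell_n^*(\delta)$ be the same infimum for certified reductions.

REMARK 2.1. Condition (2.3) says that the output can be coupled with an exact draw from $\mathcal I(\nu,\eta)$ so that they agree unless $\dagger$ is declared. Suppose that an assertion about $(c,\Pi,\eta)$, such as an oracle inequality or a coverage statement, fails with probability at most $p$ in the Poisson model for each fixed exposure. After an $(\ell,\delta)$-reduction it holds with probability at least $1-p-\delta$. After a certified reduction, the probability of making a false assertion is at most $p$.

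**3. Main results.** Throughout, $L=\log(1/\delta)$ and $\delta\le1/100$. The letter $C$ denotes positive constants that may change from line to line. Except in Theorem 3.3 and Lemma 4.10, all constants depend only on $\beta$ and $\varepsilon$. Put
$$\alpha=\begin{cases}1/2,&\beta=0,\\ 2/5,&0<\beta<1,\\ 1/3,&\beta=1,\\ 0,&\beta>1,\end{cases}\qquad\qquad u=(L/n)^\alpha .$$

The first result gives the cost of an exact conversion.

THEOREM 3.1. *There are $C$, $n_0$ and $\delta_0>0$ such that, for $n\ge n_0$ and $e^{-n}\le\delta\le1/n$,*
$$C^{-1}n(L/n)^\alpha\le\ell_n^*(\delta)\le Cn(L/n)^\alpha .$$
*The lower bound holds for all $e^{-n}\le\delta\le\delta_0$, and so does the upper bound when $\beta\ge1$. For $\beta>0$ the lower bound holds even if the reduction need only work for complete samples.*

The second result describes what is gained for the hazard rate by dropping the certificate.

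THEOREM 3.2. *Let $\beta=1$ and $\rho=\min\{n^{2/3},(n/\delta)^{1/2}\}$. There are $C$, $n_0$ and $\delta_0>0$ such that, for $n\ge n_0$ and $0<\delta\le\delta_0$,*
$$C^{-1}\rho\le\ell_n(\delta)\le C\rho\,\{\log(n/\delta)\}^{3/2}.$$
*The lower bound holds even if the reduction need only work for complete samples. In particular, for each fixed $a>0$,*
$$\ell_n(n^{-a})=n^{\min\{(1+a)/2,\;2/3\}+o(1)}.$$

We now return to cross-validation. The following conditions are used only in Theorem 3.3.

B.1. $K$ is symmetric, compactly supported and three times continuously differentiable, with $\int K=1$ and $\int x^2K(x)\,dx=2k\ne0$.

B.2. $\beta=1$, the pair $(F^0,H)\in\mathcal M$ is fixed, and $\eta$ is twice continuously differentiable on $[0,T]$. The weight $w$ is the indicator of a compact subinterval of $(0,T)$, and $\int(\eta'')^2w>0$.

With $K_h(x)=h^{-1}K(x/h)$, define for a discrete measure $\mu$ on $[0,T]$
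$$\Gamma(h;\mu)=\int(K_h*\mu-\eta)^2w,$$
$$CV(h;\mu)=\int(K_h*\mu)^2w-2\iint_{s\ne t}K_h(t-s)w(t)\,\mu(ds)\mu(dt).$$
Fix $0<b_1<b_2$. Let $\hat h_0$ and $\hat h_c$ minimize $\Gamma$ and $CV$ over $\mathcal H_n=[b_1n^{-1/5},b_2n^{-1/5}]$ for the Nelson–Aalen measure $d\Lambda_n=dN/Y$. Let $\tilde h_0$ and $\tilde h_c$ be the minimizers for $d\tilde\Lambda_n=d\Pi/c$, where $(c,\Pi)$ comes from the certified reduction of Lemma 4.2 with $\delta=1/n$. On breakdown they are defined arbitrarily.

THEOREM 3.3. *Under conditions* B.1 *and* B.2, *both $\hat h_0/\tilde h_0-1$ and $\hat h_c/\tilde h_c-1$ are $O_p\{n^{-4/15}(\log n)^{1/6}\}$, and hence $o_p(n^{-1/10})$.*

REMARK 3.1 (Origin of the exponents). This remark is heuristic. Take $\lambda\equiv1$ and $H\equiv0$, perturb $\lambda$ in a direction $g$, and put $\bar g(t)=\int_0^tg$. The Fisher information in the sample, less that in a Poisson process with fixed exposure $nQ$, is
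$$n\int\{g^2-(g-\kappa\bar g)^2\}e^{-t}dt=n\kappa\Big\{\bar g(T)^2e^{-T}+\beta\int\bar g^2e^{-t}dt\Big\}.$$
Lowering the exposure by $\ell$ frees a further amount of order $\ell\int g^2$. This spare information must locate $Q$ to within $\ell/n$. For $\beta=1$ it gives accuracy $\ell^{-1/2}$, so $\ell\approx n^{2/3}$. For $0<\beta<1$ it gives pointwise accuracy $(n\ell)^{-1/4}$, so $\ell\approx n^{3/5}$. For $\beta>1$ the displayed difference is negative.

REMARK 3.2 (Comparison with substituting the true $Q$). Let $\beta=1$ and let $g$ be bounded and vanish after $T$. The variance of $n^{-1/2}\sum g(X_i)\Delta_i/Q(X_i)$ is $\int g^2\eta/Q-(\int g\eta)^2$. The asymptotic variance of $n^{1/2}\int g\,d\Lambda_n$ is $\int g^2\eta/Q$. Such integrals, with $g=\eta''w$, enter the limit laws of the bandwidths. The substitution used by Patil (1993) is therefore not negligible at that order for hazard rates. By Theorem 3.3, passing to $(c,\Pi)$ is.

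REMARK 3.3 (Limitations). We do not determine the best constants, the correct logarithmic factor in Theorem 3.2, or $\ell_n(\delta)$ for $\beta\ne1$.

In all lower bounds we change the unit of time so that $T=\min(1,\tau/4)$. The lifetime hazards used lie in $[1/2,3]$ on $[0,T]$ and equal 1 afterwards. The censoring hazards lie in $[0,1]$ on $[0,T]$ and vanish afterwards. All such pairs belong to $\mathcal M$.

PROOF OF THEOREM 3.1. The upper bound is Lemma 4.2 for $\beta=1$ and Lemma 4.3 for $\beta<1$. For $\beta>1$ use the *trivial reduction* $c\equiv0$, $\Pi=\emptyset$, which has $\ell=n$.

For the lower bound, consider a certified $(\ell,\delta)$-reduction, and let $\mathcal S$ be the event that it does not break down. Let $P_0$ be the law with $\lambda\equiv1$ and constant censoring hazard $\omega$ on $[0,T]$, where $\omega=0$ if $\beta>0$ and $\omega=1$ if $\beta=0$. Write $Q_0,\eta_0$ for the corresponding functions (2.1). By Lemma 4.7, with $D=C(\ell+n^{1/2})\ge\ell$, the event
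$$\mathcal E=\mathcal S\cap\Big\{\int|c-nQ_0|\le D,\ \ |\Pi|\ge|N|-D\Big\}$$
has $P_0(\mathcal E)\ge0.9$. We shall use Lemma 4.6, whose exponent is
$$\Psi=\tfrac12\int\log(1-g^2)\,d(N-\Pi)+\int c\,\eta_0\{\cosh\kappa\bar g-1-g\sinh\kappa\bar g\}\,dt.\tag{3.1}$$

*The case $\beta>1$.* Take $g\equiv1/2$. Since $\kappa<0$, the expression in braces is at least $|\kappa|t/4$. Thus $\Psi\ge C^{-1}n-CD$ on $\mathcal E$. Lemma 4.6, with $\mathcal A$ the set of all exposures, gives $1\ge0.9\exp(C^{-1}n-CD)$. Hence $\ell\ge C^{-1}n$ for large $n$.

In the other cases suppose that $D\le\zeta nu$. We derive a contradiction when the constant $\zeta\in(0,1)$ is small. This suffices, because $n^{1/2}/(nu)$ is as small as we wish once $n_0$ is large and $\delta_0$ is small. Note that $u\le1$.

*The case $0<\beta\le1$.* Divide $[0,T]$ into $p$ intervals of length $W=T/p$. Take $p=1$ if $\beta=1$, and $p=\lceil(n/L)^{1/5}\rceil$ otherwise. By averaging over the intervals and Markov's inequality, there is one, $J$ say, such that
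$$P_0(\mathcal S,\ c\in\mathcal A)\ge0.8,\qquad \mathcal A=\Big\{c:\int_J|c-nQ_0|\le10\zeta nu/p\Big\}.$$
Let $g$ equal $v$ on the left half of $J$, $-v$ on the right half, and 0 elsewhere, where $v=C_1\zeta u/W$. Since $u/W$ is bounded, $v\le1/2$ for small $\zeta$. Under the hazard $1-g$ the denominator is $Q_-=Q_0e^{\beta\bar g}$, and
$$n\int_J(Q_--Q_0)\ge n\varepsilon\beta vW^2/4>10\zeta nu/p+\ell W$$
if $C_1$ is large enough, independently of $\zeta$. No member of $\mathcal A$ can then satisfy $c\ge nQ_--\ell$. Hence $\nu_-(\mathcal A)\le\delta$, in the notation of Lemma 4.6.

By Chebyshev's inequality and (2.3), with $P_0$-probability at least $1/2$ we have $\mathcal S$, $c\in\mathcal A$ and
$$N(J)-\Pi(J)\le C\{nuW+(nW)^{1/2}\}.$$
On this event the first term of (3.1) is at least
$$-Cv^2\{nuW+(nW)^{1/2}\}\ge-C\zeta^2\{nu^3W^{-1}+n^{1/2}u^2W^{-3/2}\}\ge-C\zeta^2L.$$

The second term of (3.1) vanishes if $\beta=1$. If $\beta<1$, discard the nonnegative part $\cosh\kappa\bar g-1$, and note that $Q_0\eta_0=e^{-t}$ and $0\le\bar g\le vW/2$. Integration by parts gives
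$$n\int Q_0\eta_0\,g\sinh\kappa\bar g=\frac n\kappa\int e^{-t}(\cosh\kappa\bar g-1)\,dt\le Cnv^2W^3\le C\zeta^2L.$$
For $c\in\mathcal A$, replacing $nQ_0$ by $c$ changes the left side by at most $Cv^2W\cdot nuW\le C\zeta^2L$.

Lemma 4.6 now gives $e^{-L/2}\ge\frac12\exp(-C\zeta^2L)$. Since $L\ge\log100$, this is false for small $\zeta$.

*The case $\beta=0$.* Let $P_1$ differ from $P_0$ by having censoring hazard $1-v$, where $v=C_1\zeta u\le1/2$. For large $C_1$ we have $n\int(Q_1-Q_0)>D+T\ell$. Therefore $P_1(\mathcal E)\le\delta$, by (2.2) and (2.3). The likelihood ratio of one observation is $1+O(v)$ uniformly, so $E_1(dP_0/dP_1)^2\le(1+Cv^2)^n$. The Cauchy–Schwarz inequality gives
$$0.81\le P_0(\mathcal E)^2\le\delta\exp(C\zeta^2L),$$
which is again false for small $\zeta$. □

PROOF OF THEOREM 3.2. The upper bound follows from Lemma 4.2 if $\delta<n^{-1/3}$, and from Lemma 4.5 otherwise.

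For the lower bound consider an $(\ell,\delta)$-reduction for complete samples. We may assume that $\ell\le n^{2/3}$. For $1\le\theta\le2$, let $P_\theta$ be the law of the sample with hazard $\theta$ on $[0,T]$, and let $\nu_\theta$ be the law in (2.2). Put
$$q(\theta)=\int e^{-\theta t}dt,\qquad V=\int c(t)\,dt.$$
Lemma 4.8 and (2.2) give, with $D=C(\ell+n^{1/2})\ge n^{1/2}$,
$$\nu_\theta\{|V-nq(\theta)|\le D\}\ge0.9.\tag{3.2}$$

Let $\theta_j=1+jn^{-1/2}$. Since $-q'\ge C^{-1}$, there is an integer $p\le CDn^{-1/2}$ with $nq(\theta_0)-nq(\theta_p)>2D$, and $\theta_p\le2$ for large $n$. By (3.2), $\|\nu_{\theta_0}-\nu_{\theta_p}\|\ge0.8$.

The Hellinger metric $d$, defined by $d^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$, dominates total variation. By the triangle inequality, some $j<p$ satisfies
$$d^2(\nu_{\theta_j},\nu_{\theta_{j+1}})\ge0.64p^{-2}\ge C^{-1}n/D^2.$$
Lemma 4.9 therefore yields
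$$n/D^2\le C(D/n+\delta).$$
Thus $D\ge C^{-1}\rho$. The term $n^{1/2}$ in $D$ is absorbed when $n_0$ is large and $\delta_0$ is small. □

PROOF OF THEOREM 3.3. Take either criterion as a function of $x=\log h$. Call it $\phi$ for $\Lambda_n$ and $\tilde\phi$ for $\tilde\Lambda_n$, with minimizers $\hat x$ and $\tilde x$. Minimality on an interval gives $\phi'(\hat x)(\hat x-\tilde x)\le0\le\tilde\phi'(\tilde x)(\hat x-\tilde x)$. By the second part of Lemma 4.10, with probability tending to one,
$$C^{-1}n^{-4/5}(\hat x-\tilde x)^2\le\{\tilde\phi'(\hat x)-\tilde\phi'(\tilde x)\}(\hat x-\tilde x)\le\sup|\tilde\phi'-\phi'|\cdot|\hat x-\tilde x|.$$
The first part gives $\hat x-\tilde x=O_p(u^{1/2}n^{-1/10})$, where $u=(\log n/n)^{1/3}$. □

**4. Lemmas.** We use two standard inequalities. An empirical distribution function based on $m$ observations has uniform error greater than $(z/m)^{1/2}$ with probability at most $2e^{-2z}$ [Massart (1990)]. Bernstein's inequality applies to a centered linear combination of independent Poisson variables, with variance at most $v$ and coefficients bounded by $b$. Such a sum exceeds $(2vz)^{1/2}+bz/3$ with probability at most $e^{-z}$.

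Let $\mathcal P$ and $\mathcal P_H$ be independent Poisson processes on $[0,T]\times(0,\infty)$, with intensities $d\Lambda(t)\,dy$ and $d\Lambda_H(t)\,dy$. Let $(s_1,y_1)$ be the earliest point of their union with $y_1\le n$, let $(s_2,y_2)$ be the earliest later point with $y_2\le n-1$, and so on. Call a point a failure if it belongs to $\mathcal P$, and a censoring otherwise.

LEMMA 4.1. *The times $s_i$ and their types have the law of the ordered observations in $[0,T]$. Given these, the ratios $y_i/(n-i+1)$ are independent and uniform on $(0,1)$.*

PROOF. Put $Y(t)=n-\#\{i:s_i<t\}$. The selected points are exactly the points with $y\le Y(t)$. Their law is
$$\exp\Big\{-\int Y\,d(\Lambda+\Lambda_H)\Big\}\prod_iI_{[y_i\le n-i+1]}\,d\Lambda_{(i)}(s_i)\,dy_i,$$
where $\Lambda_{(i)}$ is $\Lambda$ or $\Lambda_H$ according to type. Integrating out the $y_i$ gives the law of the ordered sample. □

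By attaching uniform heights to the observations, we may thus act as though the parts of $\mathcal P$ and $\mathcal P_H$ below the graph of $Y$ were observed. We call these parts *visible*. Each construction below defines $(c,\Pi)$ from the full processes, and declares $\dagger$ if it needs a region that is not visible. If the pair defined from the full processes has a law $\mathcal I(\nu,\eta)$, then (2.3) holds, and the total variation error equals the probability of $\dagger$.

LEMMA 4.2. *Let $\beta=1$ and $m=\lceil n^{2/3}L^{1/3}\rceil$. Then $\ell_n^*(\delta)\le4m/\varepsilon$.*

PROOF. If $n\varepsilon<4m$, use the trivial reduction. Otherwise, for $i\le m$, let $X_i^*$ be the time of the first point of $\mathcal P+\mathcal P_H$ in the strip $i-1<y\le i$, or $\infty$ if there is none. These variables are i.i.d., with $P(X_i^*\ge t)=Q(t)$ on $[0,T]$. Put
$$Q^*(t)=m^{-1}\#\{i:X_i^*\ge t\},\qquad c=(nQ^*-3m)_+ .$$
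Let $\Pi$ consist of the times of the points of $\mathcal P$ with $m<y\le m+c(t)$. Since $c$ depends only on points with $y\le m$, the process $\Pi$ is conditionally Poisson with intensity $c\lambda$.

Declare $\dagger$ unless $m\le Y(T)$ and $m+c\le Y$. With probability at least $1-4\delta^2$, both $|nQ^*-nQ|$ and $|Y-nQ|$ are at most $n(L/m)^{1/2}\le m$. In that case
$$nQ-4m\le c\le nQ-2m,\qquad m+c\le Y\le c+5m,\tag{4.1}$$
which proves the lemma. □

In the other two constructions, put $a=\lfloor n\varepsilon/2\rfloor$. Let $G(t)$ be the fraction of the strips $i-1<y\le i$, $i\le a$, that contain no point of $\mathcal P_H$ before $t$. This is an empirical survival function for $1-H$. It is independent of $\mathcal P$, and it is visible if $a\le Y(T)$.

LEMMA 4.3. *Let $0\le\beta<1$ and $\delta\le1/n$. Then $\ell_n^*(\delta)\le Cnu$.*

PROOF. By the trivial reduction, we may assume that $u$ is below any prescribed constant. Call an event *likely* if its probability is at least $1-\delta/10$. Since $L\ge\log n$, union bounds over $Cn^2$ applications of Bernstein's inequality affect only constants. First let $\beta>0$, and put $W=u^{1/2}$ and $m=nu$. Then $L/n=W^5$.

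*A pilot estimator.* Let $m\Lambda^*(t)$ be the number of points of $\mathcal P$ with $y\le m$ before time $t$. Cut $[0,T]$ at every $\lceil mW\rceil$th such point. This gives times $0=t_0<\dots<t_p<t_{p+1}=T$. The increment of $\Lambda^*$ over each window $[t_j,t_{j+1}]$ is at most $2W$, and it is at least $W/2$ if $j<p$.

Apply Bernstein's inequality on a grid of $\Lambda$-mesh $u$. It is likely that, over all intervals of $\Lambda$-mass at most $4W$, the increments of $\Lambda^*$ and $\Lambda$ differ by at most
$$C\{(WL/m)^{1/2}+L/m+u\}\le Cu.\tag{4.2}$$
For small $W$, every window then has $\Lambda$-mass at most $4W$, and all but the last have mass at least $W/4$. It is also likely that $|\log\{G/(1-H)\}|\le Cu$.

*An artificial cohort.* Condition on the pilot and on $G$. Create subjects whose labels $y$ form an independent Poisson process of rate $1/\kappa$ on $(0,n]$. A subject is under observation at time $t$ if it is alive and its label is at most $c(t)$, where $c$ is defined below. Let $Y^\circ(t)$ be the number under observation.

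When $\mathcal P$ has a point at time $t$ and height $m+\kappa z$, with $0<z\le Y^\circ(t)$, kill the $\lceil z\rceil$th subject under observation. Each observed subject thus dies at rate $\kappa\lambda$, independently of the others. Let $\Pi$ be the process of death times.

Since $c$ will depend only on the past, the observed history has the same law as if the subjects had i.i.d. lifetimes $x$ with survival function $e^{-\kappa\Lambda}$. In that representation the pairs $(y,x)$ form a Poisson process, with intensity $\eta(x)\,dy\,dx$ for $x\le T$. The process $\Pi$ records the points with $y\le c(x)$.

*The exposure.* Let $A$ be a large constant. Put $c(0)=ne^{-Au}$ and $\hat\Lambda_0=0$. Given $\hat\Lambda_j$, define for $t_j<t\le t_{j+1}$
$$c(t)=\min\Big[c(t_j),\ ne^{-Au}G(t)\exp\big\{-\beta\big(\hat\Lambda_j+\Lambda^*(t)-\Lambda^*(t_j)\big)\big\}\Big].$$
This function is nonincreasing and left-continuous. A label $y$ in the band $B_j=(c(t_{j+1}),c(t_j)]$ is withdrawn at time $e(y)=\max\{t:c(t)\ge y\}$. Let $M_j$ be the number of subjects in this band who are withdrawn alive. For $j<p$, define $\hat\Lambda_{j+1}$ by
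$$e^{-\kappa\hat\Lambda_{j+1}}\int_{B_j}\exp\big[\kappa\{\Lambda^*(t_{j+1})-\Lambda^*(e(y))\}\big]\,dy=\kappa M_j,\tag{4.3}$$
with $\hat\Lambda_{j+1}=0$ if $M_j=0$.

*Exactness.* Fix possible values of $M_0,\dots,M_{p-1}$. They determine $c$ and the disjoint regions $\{y\in B_j,\ x>e(y)\}$. The event that these values occur concerns only the counts in those fixed regions. The regions are disjoint from $\{x\le T,\ y\le c(x)\}$. Hence, given the pilot, $G$ and the $M_j$, the process $\Pi$ is Poisson with intensity $c\eta$. In the same way, given $M_0,\dots,M_{j-1}$, the count $M_j$ is Poisson with mean
$$\kappa^{-1}\int_{B_j}e^{-\kappa\Lambda(e(y))}\,dy.\tag{4.4}$$

*Accuracy.* On the two likely events above, we show by induction that $|\hat\Lambda_j-\Lambda(t_j)|\le C_1u$ for all $j\leq p$, outside a further event of probability $\delta/10$. Suppose this holds up to an index $j$. Since $Q$ is nonincreasing,
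$$|\log\{c/(nQ)\}+Au|\le(C_1+C)u\quad\text{on }[0,t_{j+1}].\tag{4.5}$$
If $j<p$, then $Q(t_{j+1})\le Q(t_j)e^{-\beta W/4}$. As $u=W^2$, the band $B_j$ has length at least $n\varepsilon\beta W/8$ once $W$ is small in terms of $A$ and $C_1$. The mean (4.4) is then at least $n\varepsilon^2\beta W/8$.

By Bernstein's inequality, the relative error of $M_j$ is at most $C\{L/(nW)\}^{1/2}=Cu$, outside an exceptional event of the required size. Comparing (4.3) with (4.4) by means of (4.2) gives $|\hat\Lambda_{j+1}-\Lambda(t_{j+1})|\le Cu$. This last constant involves neither $A$ nor $C_1$, and we take it as $C_1$. Thus (4.5) holds on $[0,T]$, and $c\ge nQ-(A+C)nu$.

*Visibility.* Declare $\dagger$ if $\max(a,m)>Y(T)$, or as soon as $m+\kappa Y^\circ(t)>Y(t)$. Apply Bernstein's inequality to the quadrants $\{y\le y_0,\ x\ge t\}$, with $y_0$ an integer and $t$ in a grid of mesh $1/n$ for $e^{-\kappa\Lambda}$. By monotonicity, it is likely that
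$$\kappa Y^\circ\le ce^{-\kappa\Lambda}+C(nL)^{1/2}\quad\text{on }[0,T].$$
It is also likely that $Y\ge n(1-F)-(nL)^{1/2}$. Since $Qe^{-\kappa\Lambda}=1-F\ge\varepsilon$ and $(nL)^{1/2}\le nu$, (4.5) gives
$$m+\kappa Y^\circ\le n(1-F)e^{-(A-C)u}+Cnu\le Y$$
for large $A$ and small $u$. Also $a\le Y(T)$. This proves the lemma for $\beta>0$.

If $\beta=0$, take $m=0$ and $c=ne^{-Au}G$, with no pilot. Exactness and (4.5) are immediate, and the visibility argument is unchanged. □

The next lemma is the basis of the cheaper, uncertified reduction. A pilot that reports only counts has not revealed the positions of its points, so these can be used again.

Let $\Xi$ be a Poisson process with finite intensity measure $\mu$. Let $B_1,\dots,B_p$ be disjoint sets of positive measure, and let $0<\gamma\le1/4$. Independently mark each point red with probability $\gamma$, blue with probability $\gamma$, and otherwise leave it unmarked. Let $\xi_j$ and $\xi_j'$ be the red and blue counts in $B_j$. Change the number of points in $B_j$ by $\xi_j'-\xi_j$, either by deleting points at random or by adding independent draws from the normalized restriction of $\mu$ to $B_j$. Remove the marks and call the result $\Xi'$.

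LEMMA 4.4. *The counts $\xi_j$ are independent Poisson variables with means $\gamma\mu(B_j)$, and are independent of $\Xi'$. The laws of $\Xi'$ and $\Xi$ differ by at most $2\gamma p^{1/2}$ in total variation.*

PROOF. The new count in $B_j$ is the unmarked count plus $2\xi_j'$, so it is independent of $\xi_j$. Given all counts, the positions are i.i.d. with the correct law. It remains to compare the counts.

With $\mu_j=\mu(B_j)$, the new count has generating function $\exp\{\mu_j(z-1)+\gamma\mu_j(z-1)^2\}$. We use Proposition 2.2 and equation (2.12) of Zacharovas and Hwang (2010). Suppose a law has generating function $e^{\mu_j(z-1)}f(z)$, where $f(z)=\sum a_i(z-1)^i$ is entire and $O(e^{b|z-1|^2})$ with $2b<\mu_j$. Then its chi-squared divergence from the Poisson law with mean $\mu_j$ satisfies $1+\chi^2=\sum|a_i|^2i!/\mu_j^i$. Here
$$1+\chi^2=\sum_{i\ge0}\binom{2i}{i}\gamma^{2i}=(1-4\gamma^2)^{-1/2}.$$
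The Kullback–Leibler divergence is at most $\log(1+\chi^2)\le8\gamma^2/3$ for each $j$. Additivity and Pinsker's inequality complete the proof. □

LEMMA 4.5. *Let $\beta=1$ and $\delta\ge n^{-1/3}$. For large $n$, $\ell_n(\delta)\le C(n/\delta)^{1/2}(\log n)^{3/2}$.*

PROOF. Let $m=\zeta\delta n$, with the constant $\zeta\le1$ so small that $14\tau m/a\le\delta/8$. Put
$$s=\lceil18\log n\rceil,\qquad b=sm^{-1/2},\qquad x_i=2^ib,\qquad r=20(m\log n)^{1/2}.$$
Let $I$ be the largest $i$ with $x_i\le2\tau$, so that $0\le I\le C\log n$. Divide the lower part of $\mathcal P$ into horizontal strips: a grid strip of height $m^{1/2}$, then $I+1$ reserve strips of height $r$, then a working strip of height $a$. The working strip begins at height $d_0=m^{1/2}+(I+1)r$.

*The grid.* Cut $[0,T]$ at every $s$th point of the grid strip. This gives $p$ complete cells and a remainder. In $\Lambda$-time the cuts form a renewal process with gamma spacings of shape $s$ and mean $b$. Each spacing leaves $[b/2,2b]$ with probability at most $2e^{-s/6}\le2n^{-3}$, and $nb/2>\tau$. Outside an event of probability $2n^{-2}$, therefore, $p<n$, all complete cells have $\Lambda$-mass in $[b/2,2b]$, and the remainder has mass at most $2b$.

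Such a grid has $p<2^{I+1}$; declare $\dagger$ if this inequality fails. Condition on such a grid. A *block of level $i$* is the union of the complete cells numbered $(j-1)2^i+1,\dots,j2^i$, for some $j\le p/2^i$. Its mass lies in $[x_i/2,2x_i]$, so there are at most $2\tau/x_i$ blocks of level $i$.

*Recycling.* Start with the process $\Xi$ of times in the working strip, which has intensity $a\,d\Lambda$. For $i=0,\dots,I$ in turn, apply the operation of Lemma 4.4 to the blocks of level $i$, with $\gamma_i=mx_i/a\le1/4$. Record the red counts $\xi_B$. Points to be added in $B$ are drawn without replacement from the points of the $i$th reserve strip in $B$. These are fresh i.i.d. draws with the required law. Declare $\dagger$ if there are too few.

Suppose that the input at level $i$ is exactly Poisson. Then $\xi_B$ and $\xi_B'$ are independent Poisson variables with a common mean of at most $2mx_i^2$. Since $x_im^{1/2}\ge18\log n$, Bernstein's inequality gives
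$$P\{\xi_B'-\xi_B>5x_i(m\log n)^{1/2}\}\le n^{-3}.$$
The reserve count in $B$ has mean at least $10x_i(m\log n)^{1/2}\ge180\log n$. It is below half its mean with probability at most $n^{-3}$. There are at most $2n$ blocks in all.

Each level is a Markov kernel, with $\dagger$ absorbing, so the errors of the levels add. Their sum is at most
$$4n^{-2}+\sum_{i=0}^I2\gamma_i(2\tau/x_i)^{1/2}\le4n^{-2}+14\tau m/a\le4n^{-2}+\delta/8.\tag{4.6}$$
Within this distance, the recorded counts and the final process $\Xi'$ have the following *product law*. They are all independent, $\xi_B$ is Poisson with mean $mx_i\Lambda(B)$ for $B$ of level $i$, and $\Xi'$ is Poisson with intensity $a\,d\Lambda$. For the exceptional grids, define the product law in the same way but with all $\xi_B=0$.

*The exposure.* By binary expansion, the union of the complete cells in $[0,t]$ is a disjoint union of blocks of distinct levels. Let $\Lambda^*(t)$ be the sum of $\xi_B/(mx_i)$ over those blocks. Under the product law it has bias at most $2b$, variance at most $2(I+1)/m$, and coefficients at most $(sm^{1/2})^{-1}$. Bernstein's inequality gives $\sup|\Lambda^*-\Lambda|\le Cm^{-1/2}\log n$ with probability $1-O(n^{-2})$. Put
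$$Q^*(t)=G(t)\exp\Big\{-\sup_{t'\le t}\Lambda^*(t')\Big\},\qquad v=C_1nm^{-1/2}(\log n)^{3/2},$$
and $c=\max(a,nQ^*-3v)$. Here $v=o(n)$ uniformly in $\delta\geq n^{-1/3}$. For large $C_1$ we have $d_0\le v$ and, under the product law with probability $1-O(n^{-2})$,
$$nQ-4v\le c\le nQ-2v.\tag{4.7}$$

Let $\Pi$ be $\Xi'$ together with the times of the points of $\mathcal P$ with $d_0+a<y\le d_0+c(t)$. Under the product law, $c$ is independent of $\Xi'$ and of the part of $\mathcal P$ above $d_0+a$. So $(c,\Pi)$ then has a law $\mathcal I(\nu,\lambda)$, and by (4.7) $\nu$ satisfies the second part of (2.2) with $\ell=4v$.

Finally, declare $\dagger$ unless $d_0+a\le Y(T)$ and $d_0+c\le Y$. We have $Y\ge nQ-v$ with probability $1-O(n^{-2})$. By (4.6) and (4.7), this last rule adds an error of at most $\delta/8+O(n^{-2})$. The total error is $\delta/4+O(n^{-2})\le\delta$. □

In the next two lemmas a certified $(\ell,\delta)$-reduction is given, and $P_0$ and $\mathcal S$ are as in the proof of Theorem 3.1.

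LEMMA 4.6. *Let $|g|\le1/2$ on $[0,T]$ and $\bar g(t)=\int_0^tg$. Let $\nu_\pm$ be the laws in Definition 2.1 for the hazards $1\pm g$, with the censoring of $P_0$. For every measurable set $\mathcal A$ of exposures, with $\Psi$ as in (3.1),*
$$E_0[e^\Psi;\ \mathcal S,\ c\in\mathcal A]\le\{\nu_+(\mathcal A)\nu_-(\mathcal A)\}^{1/2}\le\nu_-(\mathcal A)^{1/2}.$$

PROOF. The two targets are $\eta_\pm=\eta_0(1\pm g)e^{\mp\kappa\bar g}$. The likelihood ratios for the sample, and for a Poisson process with exposure $c$, are
$$Z_\pm=\exp\Big\{\int\log(1\pm g)\,dN\mp\int Yg\Big\},\qquad \tilde Z_\pm=\exp\Big\{\int\log\frac{\eta_\pm}{\eta_0}\,d\Pi-\int c(\eta_\pm-\eta_0)\Big\}.$$
The reduction does not depend on the unknown law, so $Z_\pm$ is also the likelihood ratio of the sample and the output together. By (2.3),
$$E_0[Z_\pm/\tilde Z_\pm;\ \mathcal S,\ c\in\mathcal A]=E_\pm[1/\tilde Z_\pm;\ \mathcal S,\ c\in\mathcal A]\le\int_{\{c\in\mathcal A\}}\tilde Z_\pm^{-1}\,d\mathcal I(\nu_\pm,\eta_\pm)=\nu_\pm(\mathcal A).$$
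The last equality holds because $\tilde Z_\pm^{-1}$ has conditional mean 1 given $c$. Direct multiplication shows that $Z_+Z_-/(\tilde Z_+\tilde Z_-)=e^{2\Psi}$. Now apply the Cauchy–Schwarz inequality. □

LEMMA 4.7. *For a suitable constant $C$ and $D=C(\ell+n^{1/2})$,*
$$P_0\Big\{\mathcal S,\ \int|c-nQ_0|\le D,\ |\Pi|\ge|N|-D\Big\}\ge0.9.$$

PROOF. In Lemma 4.6 let $g$ alternate between $1/2$ and $-1/2$ on equal intervals, and let their length tend to zero with $n$ fixed. Then $\bar g\to0$ uniformly. Since $c\le n$, the second term of (3.1) tends to zero uniformly. Hence
$$E_0\big[(4/3)^{(|\Pi|-|N|)/2};\ \mathcal S\big]\le1.$$
By this bound, Chebyshev's inequality, (2.2) and (2.3), with probability at least $0.9$ the event $\mathcal S$ occurs together with
$$c\ge nQ_0-\ell,\qquad|\Pi|\le|N|+C,$$
$$\Big||N|-n\int Q_0\eta_0\Big|\le Cn^{1/2},\qquad\Big||\Pi|-\int c\eta_0\Big|\le Cn^{1/2}.$$
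The last three inequalities give $\int(c-nQ_0)\eta_0\le Cn^{1/2}$. Since $c-nQ_0\ge-\ell$ and $\eta_0$ is bounded away from zero and infinity, both assertions follow. □

The next two lemmas use the notation of the proof of Theorem 3.2. The reduction need not be certified.

LEMMA 4.8. *For $1\le\theta\le2$, $\nu_\theta\{V\le nq(\theta)+Cn^{1/2}\}\ge0.95$.*

PROOF. Divide $[0,T]$ into $p$ equal cells. On the $j$th cell let $\sigma(t)$ equal $\sigma_j$ on the left half and $-\sigma_j$ on the right half, where the $\sigma_j$ are independent fair signs. Let $\bar P$ be the joint law of the signs, a sample with hazard $\lambda_\sigma=\theta(1+\sigma/2)$, and the output. In this proof $o(1)$ refers to $p\to\infty$ with $n$ fixed.

Define a second law $\bar P'$ by drawing the sample and the output under $P_\theta$, and then drawing the signs independently. If the failures occupy distinct cells, give $\sigma$ mean $1/2$ at each failure time and leave the other signs fair. Otherwise leave all signs fair. The likelihood ratio of $\lambda_\sigma$ to $\theta$ is $\{1+o(1)\}\prod_{t\in N}\{1+\sigma(t)/2\}$, uniformly. Two failures share a cell with probability $o(1)$. Hence $\|\bar P-\bar P'\|=o(1)$.

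Put $S=\int\sigma\,d\Pi$. An exposure is monotone and at most $n$, so $|\int c\sigma|\le nT/p$. For a Poisson process with intensity $c\lambda_\sigma$, the variable $S$ therefore has mean $\theta V/2+o(1)$ and variance at most $3nT$. Also $E|\Pi|\le3nT$, and two points share a cell with probability $o(1)$. Apply (2.2) for each $\sigma$. With probability at least $0.99-\delta-o(1)$, under $\bar P$ and hence under $\bar P'$, the output is a pair with points in distinct cells and
$$|\Pi|\le Cn,\qquad S\ge\theta V/2-Cn^{1/2}.$$

Under $\bar P'$, condition on the sample and on an output with at most $Cn$ points in distinct cells. Then $S$ is a sum of at most $Cn$ independent signs, with mean at most $|N|/2$. So $S\le|N|/2+Cn^{1/2}$, except with probability $0.01$. Likewise $|N|\le n\theta q(\theta)+Cn^{1/2}$, except with probability $0.01$.

Let $p\to\infty$. Under $P_\theta$, the output is a pair with $V\le nq(\theta)+Cn^{1/2}$ with probability at least $0.97-\delta$. A final use of (2.2) proves the lemma. □

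LEMMA 4.9. *Let $\ell\le n^{2/3}$ and $1\le\theta<\theta'=\theta+n^{-1/2}\le2$. For large $n$,*
$$d^2(\nu_\theta,\nu_{\theta'})\le C(D/n+\delta).$$

PROOF. Put $z=\{q(\theta)/\theta\}^{1/2}$, which is bounded away from zero and infinity. Let $\Phi$ be the standard normal distribution function. The log likelihood ratio of the samples is
$$|N|\log(\theta'/\theta)-n^{-1/2}\sum_i\min(X_i,T).$$
It is a sum of $n$ i.i.d. terms bounded by $Cn^{-1/2}$. Up to $O(n^{-1/2})$, its variance is $z^2$ under both laws, and its means are $-z^2/2$ and $z^2/2$. The Berry–Esseen theorem gives
$$\|P_\theta-P_{\theta'}\|=2\Phi(z/2)-1+O(n^{-1/2}).\tag{4.8}$$

Let $V_0=nq(\theta')-T\ell=nq(\theta)+O(D)$. Under both $\nu_\theta$ and $\nu_{\theta'}$ we have $V\ge V_0$ with probability at least $1-\delta$. When $V\ge V_0$, retain each point of $\Pi$ with probability $V_0/V$, and let $M$ be the number retained. Otherwise put $M=0$. The law of $(c,M)$ is within $2\delta$ of $\mathcal J_\theta=\nu_\theta\otimes\mathrm{Poisson}(\theta V_0)$, and similarly for $\theta'$. Hence
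$$\|\mathcal J_\theta-\mathcal J_{\theta'}\|\le\|P_\theta-P_{\theta'}\|+4\delta.\tag{4.9}$$

Under $\mathcal J_\theta$ and $\mathcal J_{\theta'}$, the distribution function of $\bar M=(M-\theta V_0)/(\theta V_0)^{1/2}$ is uniformly within $CD/n$ of that of $N(0,1)$ and $N(z,1)$, respectively. Let $f_0$ and $f_1$ be the densities of $\nu_\theta$ and $\nu_{\theta'}$ with respect to $\pi=\nu_\theta+\nu_{\theta'}$. For any function $x(c)$, the event $\{\bar M>z/2+x(c)\}$ shows that
$$\|\mathcal J_\theta-\mathcal J_{\theta'}\|\ge\int\{f_1\Phi(z/2-x)-f_0\Phi(-z/2-x)\}\,d\pi-CD/n.$$
As a function of $x$, the integrand has derivative $\Phi'(z/2)(f_0-f_1)$ at zero and second derivative bounded by 1. Take $x$ equal to that first derivative. The integral is then at least
$$2\Phi(z/2)-1+\tfrac12\Phi'(z/2)^2\int(f_0-f_1)^2d\pi.$$
Since $f_0+f_1=1$, the last integral is at least $d^2(\nu_\theta,\nu_{\theta'})$. Combine this with (4.8) and (4.9). □

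LEMMA 4.10. *Assume* B.1 *and* B.2. *Let $\mathcal C$ be either $\Gamma$ or $CV$, let $\partial=h\,d/dh$, and put $u=(\log n/n)^{1/3}$. Then*
$$\sup_{h\in\mathcal H_n}|\partial\mathcal C(h;\Lambda_n)-\partial\mathcal C(h;\tilde\Lambda_n)|=O_p(u^{1/2}n^{-9/10}).$$
*Moreover, with probability tending to one, $\partial^2\mathcal C(h;\tilde\Lambda_n)\ge C^{-1}n^{-4/5}$ throughout $\mathcal H_n$.*

PROOF. Use the construction of Lemma 4.2. Both $c$ and $Y$ are predictable in the time filtration of $(\mathcal P,\mathcal P_H)$. Let $\chi(t)$ be the indicator that $c(t)\ge n\varepsilon/2$ and $m+c(t)\le Y(t)\le c(t)+5m$. By (4.1), $\chi\equiv1$ with probability tending to one. Put
$$\psi(t,y)=\chi I_{[y\le Y]}/Y,\qquad\tilde\psi(t,y)=\chi I_{[m<y\le m+c]}/c.$$
Let $Z$ and $\tilde Z$ be their integrals against $d\mathcal P-d\Lambda\,dy$. When $\chi\equiv1$, these martingales equal $\Lambda_n-\Lambda$ and $\tilde\Lambda_n-\Lambda$. Each of $\psi$, $\tilde\psi$, $\int\psi^2dy$ and $\int\tilde\psi^2dy$ is at most $C/n$. Also
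$$\int(\psi-\tilde\psi)^2dy=\int(\tilde\psi^2-\psi^2)\,dy=\chi\,(1/c-1/Y)\le Cu/n.\tag{4.10}$$

Let $b_h=K_h*d\Lambda-\eta$. Up to terms free of $h$, the criterion at $\Lambda+Z$ is
$$\int b_h^2w+\int f_h\,dZ+\iint_{s<t}g_h(s,t)\,dZ(s)\,dZ(t)+\int k_h(t)\psi^2\,d\mathcal P,\tag{4.11}$$
and likewise at $\Lambda+\tilde Z$. For $\Gamma$,
$$f_h(t)=2\int K_h(x-t)b_h(x)w(x)\,dx,\qquad g_h(s,t)=2\int K_h(x-s)K_h(x-t)w(x)\,dx,$$
and $k_h(t)=\int K_h^2(x-t)w(x)\,dx$. For $CV$, subtract $2b_hw$ from $f_h$, and subtract $2K_h(t-s)\{w(s)+w(t)\}$ from $g_h$.

The operator $\partial$ replaces the kernel $K$ by $-(xK)'$. This kernel is symmetric, has integral zero, and has twice the second moment of $K$. By Taylor's theorem, for $0\le j\le3$ we have $\partial^jb_h=2^jkh^2\eta''+o(h^2)$ uniformly on the support of $w$. Consequently
$$|\partial^jf_h|\le Ch^2,\qquad\iint(\partial^jg_h)^2\le C/h,\qquad|\partial^jk_h|\le C/h.$$

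Subtract the two versions of (4.11) and apply $\partial^j$. In the double integral write $dZ\,dZ-d\tilde Z\,d\tilde Z=d(Z-\tilde Z)\,dZ+d\tilde Z\,d(Z-\tilde Z)$. By (4.10) and the martingale isometry, used twice for the double integral, the difference has $L^2$ norm at most
$$C\big\{u^{1/2}n^{-1/2}h^2+u^{1/2}n^{-1}h^{-1/2}+u^{1/2}n^{-3/2}h^{-1}+u(nh)^{-1}\big\}\le Cu^{1/2}n^{-9/10}.$$
The last two terms bound the martingale part and the compensator of the final integral in (4.11). In the variable $\log h$ the range has fixed length, so $\sup|\phi|\le C\int(|\phi|+|\phi'|)$ for any differentiable $\phi$. The cases $j=1,2$ give the first assertion.

Apply the same argument to $\tilde Z$ alone, with $j=2,3$. The martingale terms of (4.11) contribute $O_p(n^{-9/10})$ to $\partial^2\mathcal C$, uniformly in $h$. By (4.1) and the continuity of $\eta/Q$, the remaining terms are
$$\partial^2\int b_h^2w+\int(\partial^2k_h)\frac\eta c=16k^2h^4\int(\eta'')^2w+\frac1{nh}\int K^2\int\frac{\eta w}{Q}+o_p(n^{-4/5}),$$
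uniformly on $\mathcal H_n$. This proves the second assertion. □

## REFERENCES

AALEN, O. (1978). Nonparametric inference for a family of counting processes. *Ann. Statist.* **6** 701–726.

AXELROD, B., GARG, S., HAN, Y., SHARAN, V. and VALIANT, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

BRÉMAUD, P. and MASSOULIÉ, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.* **24** 1563–1588.

BROWN, L. D., CARTER, A. V., LOW, M. G. and ZHANG, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32** 2074–2097.

GÁMIZ, M. L., MAMMEN, E., MARTÍNEZ-MIRANDA, M. D. and NIELSEN, J. P. (2016). Double one-sided cross-validation of local linear hazards. *J. Roy. Statist. Soc. Ser. B* **78** 755–779.

HALL, P. and MARRON, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* **74** 567–581.

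LEWIS, P. A. W. and SHEDLER, G. S. (1979). Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.* **26** 403–413.

LO, S. H., MACK, Y. P. and WANG, J. L. (1989). Density and hazard rate estimation for censored data via strong representation of the Kaplan–Meier estimator. *Probab. Theory Related Fields* **80** 461–473.

LOW, M. G. and ZHOU, H. H. (2007). A complement to Le Cam's theorem. *Ann. Statist.* **35** 1146–1165.

MARRON, J. S. and PADGETT, W. J. (1987). Asymptotically optimal bandwidth selection for kernel density estimators from randomly right-censored samples. *Ann. Statist.* **15** 1520–1535.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

NEUFELD, A., DHARAMSHI, A., GAO, L. L. and WITTEN, D. (2024). Data thinning for convolution-closed distributions. *J. Mach. Learn. Res.* **25**.

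PATIL, P. N. (1993). On the least squares cross-validation bandwidth in hazard rate estimation. *Ann. Statist.* **21** 1792–1810.

RAY, K. and SCHMIDT-HIEBER, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170.

SARDA, P. and VIEU, P. (1991). Smoothing parameter selection in hazard estimation. *Statist. Probab. Lett.* **11** 429–434.

ZACHAROVAS, V. and HWANG, H.-K. (2010). A Charlier–Parseval approach to Poisson approximation and its applications. *Lith. Math. J.* **50** 88–119. Numbering as in arXiv:0810.4756.
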